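\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{A Pointwise Proof of Yu's Entropy Inequality for Weighted Sums of
i.i.d.\ Log-Concave Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note simplifies the proof of a theorem of Yu (2009), conjectured by Karlin and
Rinott (1981), on weighted sums of i.i.d.\ log-concave random variables.  The theorem is
obtained by taking expectations in one instance of the inequality between the arithmetic
and geometric means (AM--GM), or in its limiting form.

If $X$ has density $f$ on $\mathbf{R}$, write $G_\alpha(X)=\int f^\alpha$.  The entropy of
$X$ and its $\alpha$-entropy, $0<\alpha<1$, are
$$H(X)=-\int f\log f,\qquad H_\alpha(X)=\frac{\log G_\alpha(X)}{1-\alpha}.$$
Both are taken to be $-\infty$ for a constant $X$.  We call $f$ {\it log-concave} if
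$\log f$, with values in $[-\infty,\infty)$, is concave.

Weight vectors are compared by {\it majorization}.  For
$\mathbf{a},\mathbf{b}\in\mathbf{R}^n$, the relation $\mathbf{a}\prec\mathbf{b}$ means that
$\mathbf{a}=T\mathbf{b}$ for some matrix $T=(t_{ij})$ with nonnegative entries whose rows
and columns all sum to one.  A permutation invariant function $\phi$ is {\it Schur convex}
if $\phi(\mathbf{a})\leq\phi(\mathbf{b})$ whenever $\mathbf{a}\prec\mathbf{b}$.

\begin{theorem}[Yu 2009]
\label{main}
Suppose $X_1,\ldots,X_n$ are independent and share a log-concave density on $\mathbf{R}$,
and let $0<\alpha<1$.  Then the functions
$$\mathbf{a}\mapsto H\Big(\sum_{i=1}^n a_iX_i\Big),\qquad
\mathbf{a}\mapsto H_\alpha\Big(\sum_{i=1}^n a_iX_i\Big)$$
are Schur convex on all of $\mathbf{R}^n$.
\end{theorem}

The choice $t_{ij}=1/n$ gives
\begin{corollary}
Under the same assumptions, equal weights minimize both functions among all real weights
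with a given sum.
\end{corollary}

Karlin and Rinott (1981) treated positive weights and certain convolutions of gamma
densities.  Yu's proof of the general statement has two stages.  First, a theorem going
back to Marshall and Proschan (1965) compares the two sums in the convex order.  Second, a
comparison lemma turns the convex order into entropy inequalities, using H\"older's
inequality for $H_\alpha$ and Jensen's inequality for $H$, together with a check of second
moments and of supports.  The extension to exchangeable random vectors by Madiman et al.\
(2017, Theorem 3.32) has the same two stages (their Lemmas 3.31 and 3.25).  Below, the
pointwise inequality (\ref{key}) does the work of both.

We need two classical facts, neither of which involves entropy.  The first is that
log-concave densities are bounded and that a convolution of two of them is log-concave (for
the latter see Pr\'ekopa 1973).  Thus $\sum_i a_iX_i$ has a bounded log-concave density
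whenever $\mathbf{a}\neq\mathbf{0}$.  The second is Lemma \ref{hull}, due to Rado (1952).
It is also immediate from the theorem of Birkhoff (1946); we include a version of Rado's
separation argument for completeness.

\begin{lemma}
\label{hull}
If $\mathbf{a}\prec\mathbf{b}$, then $\mathbf{a}$ is a convex combination of
rearrangements of $\mathbf{b}$.
\end{lemma}
\noindent{\bf Proof.}
Otherwise some $\mathbf{c}$ satisfies
$\mathbf{c}^\top T\mathbf{b}>\mathbf{c}^\top\mathbf{b}'$ for every rearrangement
$\mathbf{b}'$ of $\mathbf{b}$.  After permuting the rows and columns of $T$, we may take
$\mathbf{c}$ and $\mathbf{b}$ nonincreasing.  Each is then a constant vector plus a
nonnegative combination of the vectors $\mathbf{u}_k$ consisting of $k$ ones followed by
zeros.  The matrix $I-T$ annihilates constant vectors on either side, and
$$\mathbf{u}_k^\top(I-T)\mathbf{u}_l=\min(k,l)-\sum_{i\leq k,\ j\leq l}t_{ij}\geq 0.$$
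Hence $\mathbf{c}^\top(I-T)\mathbf{b}\geq 0$, a contradiction. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Rearranging the weights leaves the law of the sum unchanged, so both functions are
permutation invariant.  Let $\mathbf{a}\prec\mathbf{b}$.  The case $\mathbf{a}=\mathbf{0}$
is trivial.  Otherwise $\mathbf{b}\neq\mathbf{0}$ too, and $A=\sum_i a_iX_i$ and
$B=\sum_i b_iX_i$ have bounded log-concave densities, say $p$ and $q$.  By Lemma
\ref{hull}, $A$ is a finite convex combination $\sum_k\lambda_kB_k$ of random variables
$B_k$, each with density $q$.

With probability one, $p(A)$ and all the $q(B_k)$ are positive.  On this event
log-concavity gives $q(A)\geq\prod_k q(B_k)^{\lambda_k}$.  Using this and then AM--GM, we
have for every $0<\alpha<1$
\begin{align}
p(A)^{\alpha-1}
&\leq\left(\frac{q(A)^\alpha}{p(A)}\right)^{1-\alpha}
      \prod_k\left(q(B_k)^{\alpha-1}\right)^{\alpha\lambda_k}\nonumber\\
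&\leq(1-\alpha)\,\frac{q(A)^\alpha}{p(A)}+\alpha\sum_k\lambda_k\,q(B_k)^{\alpha-1}.
\label{key}
\end{align}
All terms are nonnegative, and taking expectations yields
$$G_\alpha(A)\leq(1-\alpha)\int_{\{p>0\}}q^\alpha+\alpha\int q^\alpha\leq G_\alpha(B),$$
that is, $H_\alpha(A)\leq H_\alpha(B)$.

For $H$, subtract $1$ from both sides of (\ref{key}), divide by $1-\alpha$, and let
$\alpha\uparrow 1$ at each point of the same event:
$$-\log p(A)\leq\frac{q(A)}{p(A)}-1-\sum_k\lambda_k\log q(B_k).$$
Every term is bounded below, because $p$ and $q$ are bounded.  We may therefore take
expectations term by term, and $H(A)\leq 1-1+H(B)=H(B)$. \qed

\medskip
\noindent{\bf Remark}
The earlier proofs are already short, and the ideas behind this one come from them and from
related work.  Evaluating a log-concave density at a competing random variable is the idea
of Karlin and Rinott (1981) on which Yu (2009) builds.  That averaging dependent copies of
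a log-concave variable cannot increase entropy is due to Cover and Zhang (1994); for
$\alpha$-entropies see Xu et al.\ (2016) and Li et al.\ (2020, Theorem 4).  Averaging over
rearrangements of the weights appears in Madiman et al.\ (2017, Lemma 3.31).  Combining
Lemma \ref{hull} with AM--GM is a familiar way to prove Muirhead's inequality, and AM--GM
also underlies H\"older's inequality.  What we add is the observation that these steps
collapse into (\ref{key}), before any integration.  This removes the convex order, the
Marshall--Proschan theorem and the entropy comparison lemma, along with the moment
estimates and the separate argument about supports.

\begin{thebibliography}{99}
\small
\bibitem{B} Birkhoff, G. (1946). Three observations on linear algebra (in Spanish).
{\it Univ.\ Nac.\ Tucum\'an Rev.\ A} {\bf 5}, 147--151.

\bibitem{CZ} Cover, T. M. and Zhang, Z. (1994). On the maximum entropy of the sum of two
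dependent random variables. {\it IEEE Trans.\ Inform.\ Theory} {\bf 40}, 1244--1246.

\bibitem{KR} Karlin, S. and Rinott, Y. (1981). Entropy inequalities for classes of
probability distributions I. The univariate case. {\it Adv.\ Appl.\ Probab.} {\bf 13},
93--112.

\bibitem{LMM} Li, J., Marsiglietti, A. and Melbourne, J. (2020). Further investigations of
R\'enyi entropy power inequalities and an entropic characterization of $s$-concave
densities. In {\it Geometric Aspects of Functional Analysis}, Springer. arXiv:1901.10616.

\bibitem{MMX} Madiman, M., Melbourne, J. and Xu, P. (2017). Forward and reverse entropy
power inequalities in convex geometry. In {\it Convexity and Concentration}, Springer.
Numbering as in arXiv:1604.04225.

\bibitem{MP} Marshall, A. W. and Proschan, F. (1965). An inequality for convex functions
involving majorization. {\it J.\ Math.\ Anal.\ Appl.} {\bf 12}, 87--90.

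\bibitem{P} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
{\it Acta Sci.\ Math.\ (Szeged)} {\bf 34}, 335--343.

\bibitem{R} Rado, R. (1952). An inequality. {\it J.\ London Math.\ Soc.} {\bf 27}, 1--6.

\bibitem{XMM} Xu, P., Melbourne, J. and Madiman, M. (2016). Reverse entropy power
inequalities for $s$-concave densities. In {\it Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory},
2284--2288.

\bibitem{Y} Yu, Y. (2009). On an inequality of Karlin and Rinott concerning weighted sums
of i.i.d.\ random variables. arXiv:0909.4126.
\end{thebibliography}

\end{document}
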